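# Gradual Declassification in Privacy-aware Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-aware Gaussian process regression of Tuo, Chen and Bhattacharya hides a sensitive region by adding correlated noise of least total variance. We ask what happens when the privacy requirement is later relaxed and the data are released again. Repeating the optimal construction can disclose the raw data exactly, however the two noise vectors are correlated. We determine the worst-case factor by which the distortion must exceed the single-release optimum if all releases are to be safe together. When the requirements are known in advance, a factor of 2 suffices for every kernel, sample size and number of releases, and no smaller constant does. When they arrive one at a time, the optimal factor for $n$ observations and $m$ releases is asymptotic to $(m-1)^{1-1/m}n/\{m^2(n^{1/m}-1)\}$, uniformly in $m\ge2$. This is $\sqrt n/4$ for two releases and $n/\ln n$ for many. The upper bounds use additive Gaussian noise, and the lower bounds hold for all randomized mechanisms.

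## 1 Introduction

This article studies how a privacy-aware supervised model can be released more than once. An owner who publishes a deliberately degraded surrogate model seldom keeps the same secrets forever. When a secret expires, the owner would like to publish a better model. The earlier version cannot be recalled, so the remaining secrets must be safe from a user who holds both.

Space situational awareness, the application behind Tuo et al. (2023), gives a typical case. An operator hides a segment of a satellite's trajectory and later declassifies part of it. The same problem arises when the operator hides a long segment from the public and a short one from a partner, because the partner can also read the public version.

For one release from a Gaussian process (GP) model, Tuo et al. (2023) found the best additive Gaussian noise. Its covariance is the positive part $B^+$ of a symmetric matrix $B$ determined by the privacy requirement. A weaker requirement has a smaller $B$, but the map $B\mapsto B^+$ does not preserve the semi-definite order. Two optimal releases can therefore perturb different directions, and each can be used to remove the noise from the other.

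We determine the cost of repairing this. It depends on whether the owner knows the future requirements. With a plan, every release can have at most twice the noise variance that it would need alone, and the constant 2 is sharp. Without one, a single unforeseen declassification can cost a factor of about $\sqrt n/4$, and a long series can cost about $n/\ln n$. The main tool for the sharp upper bounds is an averaging lemma: two Gaussian noise vectors that each meet a requirement can be coupled so that all their weighted averages meet it too.

Section 2 fixes the notation. Section 3 reviews earlier work and formulates the problem. Section 4 gives the methods and the main theorems, Section 5 evaluates the bounds at a realistic sample size, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Notation for GP regression

Let $f$ be a GP on $\mathbb R^d$ with a continuous positive definite covariance function $K$. Its mean is known, and we take it to be zero. The data $Y\in\mathbb R^n$ are the values of $f$ at distinct inputs $X=(x_1,\dots,x_n)$ plus an independent $N(0,V)$ error. We write $K_{S,X}$ for the matrix of kernel values between two finite sets, and $C=K_{X,X}+V$ for the covariance of $Y$. Inequalities between symmetric matrices refer to the semi-definite order. The matrix $B^+$ is obtained from $B$ by replacing its negative eigenvalues with zero.

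A *requirement* consists of a finite set $S$ of sensitive inputs and a tolerance matrix $\Delta>0$. Released information $\mathcal W$ *meets* the requirement if
$$K_{S,S}-\operatorname{Cov}[f(S)\mid\mathcal W]\le\Delta\quad\text{almost surely}.\tag{1}$$
The matrix of the requirement is
$$B=K_{X,S}\Delta^{-1}K_{S,X}-C.\tag{2}$$

We use two facts from Tuo et al. (2023, Section 4.1). First, $W=Y+Z$, with independent noise $Z\sim N(0,\Sigma)$, meets the requirement if and only if $\Sigma\ge B$. Second, $B^+$ is the unique matrix of least trace with $\Sigma\ge B$ and $\Sigma\ge0$.

## 3 Inferential privacy formulation for several releases

Correlating several noisy copies of a dataset to prevent collusion goes back to Xiao et al. (2009) and Li et al. (2012). In differential privacy, Koufogiannis et al. (2016) introduced gradual release, and Andersson et al. (2025) treated a large class of additive mechanisms with privacy levels arriving in any order. In these works repeated release costs nothing. Their noise laws form ordered one-parameter families, such as $N(0,\sigma^2\Sigma_0)$ with $\Sigma_0$ fixed. Here the optimal shape of the noise changes with the requirement.

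Xiao et al. (2023) characterized when one linear Gaussian mechanism can be simulated from another, and computed the part common to two given mechanisms. Online covering semi-definite programs (Elad et al., 2016; Grigorescu et al., 2022) are also related. In those problems the matrices to be covered are positive semi-definite and increase, whereas ours are indefinite and decrease. We know of no earlier sharp bounds for the quantities defined below.

As in du Pin Calmon and Fawaz (2012), the user knows the prior and the mechanism. A *schedule* is a sequence of requirements $(S_k,\Delta_k)$, $k=1,\dots,m$, such that $S_k\subset S_{k-1}$ and $\Delta_k$ dominates the principal submatrix of $\Delta_{k-1}$ indexed by $S_k$. The schedule does not depend on the data or on the released values. The main example is a shrinking sensitive set with $\Delta_k=\alpha K_{S_k,S_k}$ for a fixed $\alpha\in(0,1)$, the tolerance used in the experiments of Tuo et al. (2023).

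Let $B_k$ be the matrix of the $k$-th requirement, and let $t_k=\operatorname{Tr}(B_k^+)$ be its single-release cost. Since $x^TK_{X,S}\Delta^{-1}K_{S,X}x=\max_a\{2a^TK_{S,X}x-a^T\Delta a\}$, we have
$$B_1\ge\dots\ge B_m,\qquad\text{and hence}\qquad t_1\ge\dots\ge t_m.\tag{3}$$

A *scheme* generates $W_1,\dots,W_m\in\mathbb R^n$ from $Y$ and independent randomness, in any way. It has *price at most* $\rho$ if, for every $k$,
$$(W_1,\dots,W_k)\text{ meets the }k\text{-th requirement},\qquad \mathbb E\|W_k-Y\|^2\le\rho\,t_k.\tag{4}$$
If the releases go to different recipients, (4) holds every coalition to the requirement of its most trusted member.

A *planned* scheme may use the whole schedule. A *sequential* scheme knows the model and $m$, and must work for every schedule. The law of $(Y,W_1,\dots,W_k)$ may then depend on the schedule only through its first $k$ requirements. Let $\rho_{\rm plan}(n,m)$ and $\rho_{\rm seq}(n,m)$ be the infima of the prices that the two kinds of scheme can guarantee, over all models with $n$ observations and all schedules of length $m$. Both are nondecreasing in $m$.

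Our upper bounds use only (3). They therefore also cover the infinite sensitive sets of Tuo et al. (2023), whose Theorem 2 gives the same monotonicity. Our lower bounds hold already for $V=0$ and $\Delta_k=\alpha K_{S_k,S_k}$, with any prescribed $\alpha\in(0,1)$.

## 4 Methodology

### 4.1 Chains of noise covariances

We first show that the single-release solutions cannot simply be reused.

**Proposition 1.** *Let $s$ be a single sensitive input, and suppose that $g=K_{X,s}$ is not an eigenvector of $C$. Take tolerances $0<\delta_1<\delta_2<g^TC^{-1}g$, and let $W_k=Y+Z_k$ with $Z_k\sim N(0,B_k^+)$. Whatever the joint law of $(Z_1,Z_2)$, the data $Y$ are almost surely a fixed linear function of $(W_1,W_2)$.*

**Example 1.** The toy model of Tuo et al. (2023) has inputs $0.1,\dots,0.9$, kernel $\exp\{-10(x-y)^2\}$, $V=0$ and $s=0.5$. Here $g=Ce_5$, where $e_i$ denotes a coordinate vector, and $g^TC^{-1}g=1$. As $e_5$ is not an eigenvector of $C$, neither is $g$. Suppose one optimal release leaves a predictive variance of $0.5$ at $s$, and a second leaves $0.49$. Together they reveal $f(s)$ exactly.

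Call $\Sigma_1,\dots,\Sigma_m$ an *admissible chain* if
$$\Sigma_1\ge\dots\ge\Sigma_m\ge0,\qquad \Sigma_k\ge B_k\quad(k=1,\dots,m).\tag{5}$$
Such a chain is turned into releases by the matrix form of the construction of Li et al. (2012). Below, $\dagger$ denotes the pseudo-inverse.

*Step 1.* Draw $Z_1\sim N(0,\Sigma_1)$.

*Step 2.* For $k\ge2$, draw $Z_k\sim N(\Sigma_k\Sigma_{k-1}^\dagger Z_{k-1},\ \Sigma_k-\Sigma_k\Sigma_{k-1}^\dagger\Sigma_k)$.

*Step 3.* Release $W_k=Y+Z_k$.

**Lemma 1.** *For an admissible chain, $(W_1,\dots,W_k)$ meets the $k$-th requirement and $\mathbb E\|W_k-Y\|^2=\operatorname{Tr}(\Sigma_k)$.*

It remains to find chains with small traces. An average of covariance matrices that dominate $B$ again dominates $B$. Averaging the noise vectors themselves gives a smaller covariance, and the next lemma says that this can also be done safely.

**Lemma 2.** *Let $B$ be symmetric, and let $P,P'\ge0$ satisfy $P\ge B$ and $P'\ge B$. There are jointly Gaussian vectors $\xi\sim N(0,P)$ and $\xi'\sim N(0,P')$ such that*
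$$\operatorname{Cov}\{p\xi+(1-p)\xi'\}\ge B\qquad\text{for all }p\in[0,1].$$

If $B\ge0$, one can give $\xi$ and $\xi'$ a common $N(0,B)$ summand. The point of the lemma is that $B$ may be indefinite.

### 4.2 Planned declassification

For a known schedule, the best chain solves the semi-definite program
$$\min\rho\quad\text{subject to: (5) and }\operatorname{Tr}(\Sigma_k)\le\rho\,t_k,\ k=1,\dots,m.\tag{6}$$
The doubling method of online bidding (see Chrobak et al., 2008) gives a first bound. One groups the indices by the dyadic scale of $t_k$ and adds up one matrix $B_j^+$ per scale. This has price at most 4, and averaging over randomly shifted geometric scales improves it to $e$. The true constant is smaller.

**Theorem 1.** *For any symmetric matrices $B_1\ge\dots\ge B_m$ there is an admissible chain with*
$$\operatorname{Tr}(\Sigma_k)\le2\operatorname{Tr}(B_k^+)\qquad\text{for all }k.$$
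*The constant cannot be lowered, even by schemes that are neither additive nor Gaussian. Specifically, for $n,m\ge2$,*
$$2-\frac{4}{\ln\min(n,m)}\le\rho_{\rm plan}(n,m)\le2.$$

The first assertion extends to any totally ordered family of matrices. Indeed, each $\Sigma$ ranges over a compact set and the order constraints are closed, so Tychonoff's theorem applies. For instance, for a fixed sensitive set, one monotone family of covariances serves all $\alpha\in(0,1)$ within a factor of 2.

### 4.3 Sequential declassification

An owner without a plan must keep some noise in reserve, because the next requirement may need noise in a new direction. The choice $\Sigma_k=t_kI$ has price $n$. A better rule keeps a smaller isotropic reserve $\theta t_kI$. As $t_k$ falls, the freed part of the reserve pays for a multiple of the newest $B_k^+$, which displaces the oldest matrices in use.

Fix $\theta>0$ and $\kappa\ge1$. Once $t_k=0$ we take $\Sigma_k=0$, so suppose $t_k>0$. Put $q_1=\infty$ and $q_j=\theta(t_{j-1}/t_j-1)$ for $j\ge2$, and define
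$$p_{jk}=\min\Big\{q_j,\Big(\kappa-\sum_{l=j+1}^kq_l\Big)^+\Big\},\qquad \Sigma_k=\theta t_kI+\sum_{j=1}^kp_{jk}B_j^+.\tag{7}$$
The rule needs only the single-release solutions seen so far.

**Theorem 2.** *The following statements hold.*

*1) The chain (7) is admissible, and*
$$\operatorname{Tr}(\Sigma_k)\le\theta\Big\{n-1+\Big(1+\frac{\kappa}{k\theta}\Big)^k\Big\}t_k.\tag{8}$$

*2) For $2\le m\le n$ and every $r>1$,*
$$\rho_{\rm seq}(n,m)\ge\bigg\{r^{-(m-1)/2}+\sqrt{\frac{(m-1)(r-1)}{n-m+1}}\bigg\}^{-2}.\tag{9}$$

With $\kappa=1$ and suitable $\theta$ and $r$, these bounds agree asymptotically when both $m$ and $n$ grow. For fixed $m$ they differ by a constant factor, which we remove by applying Lemma 2 to the last release.

**Theorem 3.** *As $n\to\infty$, uniformly in $m\ge2$,*
$$\rho_{\rm seq}(n,m)=(1+o(1))\,\frac{(m-1)^{1-1/m}}{m^2}\cdot\frac{n}{n^{1/m}-1}.$$

Thus the price is asymptotic to $\sqrt n/4$ for two releases, to $(2n)^{2/3}/9$ for three, and to $n/\ln n$ when $m/\ln n\to\infty$. The last rate does not require knowledge of $m$. By (8), it is attained with $\kappa=1$ and $\theta=1/\ln(n/\ln n)$.

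## 5 Illustration

The table evaluates the bounds at $n=1325$, the training size of the census study in Tuo et al. (2023). The entries are worst-case prices over all models of that size, rounded outward. They are not measurements on the census data.

| Releases $m$ | Planned, at most | Sequential, at least, by (9) | Sequential, at most, by (8) with $\kappa=1$ |
|---|---|---|---|
| 2 | 2 | 9 ($r=36$) | 38 ($\theta=0.014$) |
| 5 | 2 | 44 ($r=5$) | 148 ($\theta=0.08$) |
| 20 | 2 | 90 ($r=1.6$) | 246 ($\theta=0.15$) |

## 6 Discussion

The order in which secrets will expire is best decided before the first release. An owner who fixes it can solve (6) and never pay more than twice the single-release noise. An owner who leaves it open may, after many releases, gain only a factor of $\ln n$ over the isotropic noise $t_kI$.

The lower bounds are worst-case statements. Their kernels are built for the purpose, and a particular stationary model may allow a much lower price. The benchmark $t_k$ is the additive Gaussian optimum of Tuo et al. (2023), although the competing schemes are unrestricted. We have not determined the exact planned price for a fixed number of releases, and we have not treated sensitive sets that are not nested.

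## Supplementary Material

We repeatedly use the Cauchy–Schwarz bound
$$\operatorname{Cov}(\xi+\xi')\le\lambda^{-1}\operatorname{Cov}(\xi)+(1-\lambda)^{-1}\operatorname{Cov}(\xi'),\qquad0<\lambda<1.\tag{10}$$

### A. Proofs for Section 4.1

**Proof of Proposition 1.** The matrix $B_k=gg^T/\delta_k-C$ is negative definite on $g^\perp$, so it has at most one positive eigenvalue. The function $\lambda\mapsto g^T(C+\lambda I)^{-1}g$ decreases strictly from $g^TC^{-1}g$ to $0$ on $[0,\infty)$. It therefore equals $\delta_k$ at some $\lambda_k>0$, and $\lambda_1\ne\lambda_2$. The vector $u_k=(C+\lambda_kI)^{-1}g$ satisfies $B_ku_k=g-Cu_k=\lambda_ku_k$. Hence $Z_k$ is almost surely a multiple of $u_k$.

If $u_1=cu_2$, then $(C+\lambda_2I)g=c(C+\lambda_1I)g$. This forces $c\ne1$ and makes $g$ an eigenvector of $C$. So $u_1$ and $u_2$ are linearly independent, and $W_1-W_2=Z_1-Z_2$ determines $Z_1$ linearly. Finally, $Y=W_1-Z_1$. ∎

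**Proof of Lemma 1.** Put $\Sigma_{m+1}=0$ and take independent $\xi_l\sim N(0,\Sigma_l-\Sigma_{l+1})$. The sums $\sum_{l\ge k}\xi_l$ form a Gaussian Markov chain with the initial law and transitions of Steps 1 and 2, so we may identify them with the $Z_k$. For $j<k$, the differences $W_j-W_k$ are functions of $\xi_1,\dots,\xi_{k-1}$, and so are jointly independent of $(f,W_k)$. Conditioning $f$ on $(W_1,\dots,W_k)$ is thus the same as conditioning on $W_k$. This meets the requirement because $\Sigma_k\ge B_k$. ∎

**Proof of Lemma 2.** The possible cross-covariances form the compact convex set
$$\mathcal J=\Big\{J:\begin{pmatrix}P&J\\J^T&P'\end{pmatrix}\ge0\Big\}.$$
The covariance in the lemma equals $p^2P+(1-p)^2P'+p(1-p)(J+J^T)$. It suffices to find $J\in\mathcal J$ with $J+J^T\ge2B$.

Suppose there is none. Separate $B$ from the closed convex set $\{(J+J^T)/2-N:J\in\mathcal J,\ N\ge0\}$. This gives $M\ge0$ with
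$$\max_{J\in\mathcal J}\operatorname{Tr}(MJ)<\operatorname{Tr}(MB).$$
By compactness we may perturb $M$ so that $M>0$. Write $\tilde A=M^{1/2}AM^{1/2}$ for any matrix $A$, and set
$$J=M^{-1/2}\tilde P^{1/2}(\tilde P')^{1/2}M^{-1/2}.$$
This is the cross-covariance of $M^{-1/2}\tilde P^{1/2}\zeta$ and $M^{-1/2}(\tilde P')^{1/2}\zeta$ for $\zeta\sim N(0,I)$, so $J\in\mathcal J$.

The inequality of Powers and Størmer (1970) states that $\|A_1^{1/2}-A_2^{1/2}\|_F^2\le\|A_1-A_2\|_1$ for $A_1,A_2\ge0$, in the Frobenius and trace norms. Together with the triangle inequality it gives
$$\operatorname{Tr}\tilde P+\operatorname{Tr}\tilde P'-2\operatorname{Tr}(MJ)\le\|\tilde P-\tilde P'\|_1\le\operatorname{Tr}(\tilde P-\tilde B)+\operatorname{Tr}(\tilde P'-\tilde B).$$
Thus $\operatorname{Tr}(MJ)\ge\operatorname{Tr}\tilde B=\operatorname{Tr}(MB)$, a contradiction. ∎

### B. The upper bound in Theorem 1

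We first show that for any positive weights $w_1,\dots,w_m$ there is an admissible chain with
$$\sum_kw_k\operatorname{Tr}(\Sigma_k)\le2\sum_kw_kt_k.\tag{11}$$

**Construction.** Put $\omega_k=w_1+\dots+w_k$, and $\gamma_k=\omega_{k-1}/\omega_k\in(0,1)$ for $k\ge2$. Let $\eta_1\sim N(0,B_1^+)$. Suppose $\eta_{k-1}$ is centered Gaussian with covariance at least $B_{k-1}$, and hence at least $B_k$. By Lemma 2 we can couple $\xi_k\sim N(0,B_k^+)$ with it so that
$$\eta_k=\gamma_k^2\eta_{k-1}+(1-\gamma_k^2)\xi_k$$
is Gaussian with covariance at least $B_k$. Define
$$\zeta_{k-1}=\frac{\eta_{k-1}-\gamma_k\eta_k}{\sqrt{1-\gamma_k^2}}\quad(2\le k\le m),\qquad\zeta_m=\eta_m,\qquad\Sigma_k=\sum_{l\ge k}\operatorname{Cov}(\zeta_l).$$
By (10) with $\lambda=\gamma_k^2$, we have $\operatorname{Cov}(\eta_{k-1})\le\operatorname{Cov}(\eta_k)+\operatorname{Cov}(\zeta_{k-1})$. Backward induction gives $\Sigma_k\ge\operatorname{Cov}(\eta_k)\ge B_k$, so the chain is admissible.

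**Cost.** Fix $k\ge2$, and write $\gamma=\gamma_k$ and $b=\eta_{k-1}-\xi_k$. Then
$$\xi_k=\eta_k-\gamma^2b,\qquad\eta_{k-1}=\eta_k+(1-\gamma^2)b,\qquad\|\zeta_{k-1}\|^2=\frac{1-\gamma}{1+\gamma}\|\eta_k+(1+\gamma)b\|^2.$$
Substitution gives the identity
$$\begin{aligned}&2(1-\gamma)\|\xi_k\|^2+\tfrac32\gamma\|\eta_{k-1}\|^2-\tfrac32\|\eta_k\|^2-\gamma\|\zeta_{k-1}\|^2\\&\qquad=\frac{(1-\gamma)^2}{2}\Big\{\frac{\|\eta_k\|^2}{1+\gamma}+2\gamma\,\eta_k^Tb+\gamma(1+2\gamma-\gamma^2)\|b\|^2\Big\}\\&\qquad=\frac{(1-\gamma)^2}{2}\Big\{\frac{\|\eta_k+\gamma(1+\gamma)b\|^2}{1+\gamma}+\gamma(1-\gamma)(1+2\gamma)\|b\|^2\Big\}.\end{aligned}$$
The last expression is nonnegative. Multiplying by $\omega_k$ and taking expectations, we obtain
$$\omega_{k-1}\mathbb E\|\zeta_{k-1}\|^2\le2w_kt_k+\tfrac32\omega_{k-1}\mathbb E\|\eta_{k-1}\|^2-\tfrac32\omega_k\mathbb E\|\eta_k\|^2.$$
Sum over $k=2,\dots,m$ and add $\omega_m\mathbb E\|\zeta_m\|^2$. The result is
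$$\sum_kw_k\operatorname{Tr}(\Sigma_k)=\sum_l\omega_l\mathbb E\|\zeta_l\|^2\le\tfrac32w_1t_1+2\sum_{k\ge2}w_kt_k-\tfrac12\omega_m\mathbb E\|\eta_m\|^2,$$
which proves (11).

**All levels at once.** Let $\mathcal A$ be the set of $\tau\in\mathbb R^m$ such that some admissible chain has $\operatorname{Tr}(\Sigma_k)\le\tau_k$ for all $k$. It is convex. It is closed, because positive semi-definite matrices of bounded trace form a compact set.

Put $t=(t_1,\dots,t_m)^T$. If $2t\notin\mathcal A$, there is $w$ with $2w^Tt<\inf_{\tau\in\mathcal A}w^T\tau$. Since $\mathcal A$ is closed under increasing coordinates, $w$ is nonnegative. Since $\mathcal A\subset[0,\infty)^m$, the strict inequality survives a small increase of every $w_k$. This contradicts (11). Hence $2t\in\mathcal A$, and Lemma 1 gives $\rho_{\rm plan}\le2$. ∎

### C. A reduction for the lower bounds

Let $\mathcal T$ be a finite rooted tree whose root has depth 1 and whose leaves all have depth $m$. Attach to each node $u$ a subspace $U_u\subset\mathbb R^n$, with $U_{u'}\subset U_u$ whenever $u'$ is a child of $u$. Let $\Pi_u$ be the orthogonal projection onto $U_u$. Fix $v\in\mathbb R^n$ and $\alpha\in(0,1)$.

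**Lemma 3.** *Suppose that every model with $n$ observations and $V=0$ has a sequential scheme of price at most $\rho$ for the schedules of length $m$ with $\Delta_k=\alpha K_{S_k,S_k}$. Then there are matrices $A_u\ge0$ such that*
$$A_{u'}\le A_u\ \text{ for each child }u',\qquad x^TA_ux\ge(v^Tx)^2\ \text{ for }x\in U_u,\qquad\operatorname{Tr}(A_u)\le\rho\|\Pi_uv\|^2.\tag{12}$$
*If $\mathcal T$ is a path, planned schemes suffice for the same conclusion.*

**Proof.** We build a model for each integer $L>\|v\|^2$ and let $L\to\infty$.

*The matrices.* With $|u|$ the depth of $u$, put
$$B_u=vv^T-L(I-\Pi_u)+(L|u|)^{-1}I.$$
These matrices decrease strictly from parent to child. The matrix $vv^T-L(I-\Pi_u)$ has at most one positive eigenvalue. By Cauchy–Schwarz,
$$(v^Tx)^2\le\frac{\|\Pi_uv\|^2\|x\|^2}{1-\|v\|^2/L}+L\|(I-\Pi_u)x\|^2.$$
Consequently
$$\operatorname{Tr}(B_u^+)\le\frac{\|\Pi_uv\|^2}{1-\|v\|^2/L}+\frac nL.\tag{13}$$

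*The model.* Choose $c\ge L$ so large that $0<\alpha(B_u+cI)<cI$ for every $u$. The matrices
$$N_u=c^2\alpha^{-1}(B_u+cI)^{-1}-cI$$
are positive definite and increase strictly from parent to child. Let $Y\sim N(0,cI)$. At the root, let $O_u$ be $Y$ plus $N(0,N_u)$ noise. At a child $u'$ of $u$, let $O_{u'}$ be $O_u$ plus $N(0,N_{u'}-N_u)$ noise. All these noises are independent, so the joint covariance $\Gamma$ of $Y$ and all the $O_u$ is nonsingular.

Assign the coordinates of these vectors to distinct points of $\mathbb R^d$. Let $K_0$ be any continuous positive definite kernel, with matrix $\Gamma_0$ on these points. Let $\phi$ be a vector of continuous functions, each equal to 1 at its own point and 0 at the others. For small $\epsilon>0$,
$$K(x,y)=\epsilon K_0(x,y)+\phi(x)^T(\Gamma-\epsilon\Gamma_0)\phi(y)$$
is continuous and positive definite, and its matrix on the chosen points is $\Gamma$.

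Let $X$ be the points carrying $Y$. Let $S_u$ be the points carrying $O_u$ and the vectors at all descendants of $u$. Each path from the root to a leaf is then a schedule. The descendants add only independent noise to $O_u$, so
$$K_{X,S_u}K_{S_u,S_u}^{-1}K_{S_u,X}=\operatorname{Cov}(\mathbb E[Y\mid O_u])=c^2(cI+N_u)^{-1}=\alpha(B_u+cI).$$
Hence the requirement with set $S_u$ and tolerance $\Delta_u=\alpha K_{S_u,S_u}$ has matrix $B_u$.

*The limit.* Take a scheme of price at most $\rho$ in this model. Let $\mathcal W_u$ be the releases made up to node $u$, and put $D_u=\mathbb E\operatorname{Cov}[Y\mid\mathcal W_u]$. This matrix depends only on $u$, because the scheme is sequential or the tree is a path. The conditional mean minimizes squared error, so
$$D_{u'}\le D_u,\qquad\operatorname{Tr}(D_u)\le\rho\operatorname{Tr}(B_u^+).$$
By (13), the $D_u$ stay bounded as $L\to\infty$, and $D_u<cI$ for large $L$.

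The releases depend on $f$ only through $Y$, so $\mathbb E[f(S_u)\mid\mathcal W_u]=c^{-1}K_{S_u,X}\mathbb E[Y\mid\mathcal W_u]$. Taking expectations in (1) gives
$$c^{-2}K_{S_u,X}(cI-D_u)K_{X,S_u}\le\Delta_u.$$
By Schur complements, this is equivalent to $K_{X,S_u}\Delta_u^{-1}K_{S_u,X}\le c^2(cI-D_u)^{-1}$, that is, to
$$B_u\le D_u(I-D_u/c)^{-1}.$$
Also, $x^TB_ux\ge(v^Tx)^2$ for $x\in U_u$. Pass to a subsequence of $L$ along which every $D_u$ converges, and call the limits $A_u$. Since $c\to\infty$, they satisfy (12). ∎

### D. The lower bound in Theorem 1

We need a weighted inequality of Hardy type, which we prove by the Schur test. For $\varphi\in L^2(0,\infty)$, let
$$\mathcal H\varphi(x)=\varphi(x)+\frac1x\int_0^x\varphi(y)\,dy.$$
We claim that
$$\int_s^\infty(\mathcal H\varphi)^2\,\frac{dx}x\le\frac2s\int_0^\infty\varphi^2\,dx,\qquad s>0.\tag{14}$$
By dilation we may take $s=1$. Let $h(x)=1$ for $x\le1$ and $h(x)=3/x^2$ for $x>1$. Then $\mathcal Hh(x)=4/x$ for $x>1$. Cauchy–Schwarz gives $(\mathcal H\varphi)^2\le\mathcal Hh\cdot\mathcal H(\varphi^2/h)$, so the left side of (14) is at most
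$$4\int_1^\infty\mathcal H(\varphi^2/h)(x)\,\frac{dx}{x^2}=4\int_0^\infty\frac{\varphi(y)^2}{h(y)}\Big\{\frac{\mathbf 1_{y>1}}{y^2}+\frac1{2\max(1,y)^2}\Big\}dy.$$
The expression in braces equals $h(y)/2$, which proves (14).

Let $N=\min(n,m)$ and $\rho>\rho_{\rm plan}(n,m)\ge\rho_{\rm plan}(n,N)$. Apply Lemma 3 to a path with subspaces $E_N\supset\dots\supset E_1$, where $E_j=\operatorname{span}(e_1,\dots,e_j)$, and to $v=e_1+\dots+e_N$. Indexing the matrices by the dimension of their subspaces, we get
$$0\le A_1\le\dots\le A_N,\qquad x^TA_jx\ge(v^Tx)^2\ \text{ on }E_j,\qquad\operatorname{Tr}(A_j)\le\rho j.$$

For $a\in\mathbb R^n$, let $\varphi_a=\sum_ia_i\mathbf 1_{(i-1,i]}$. For $2\le k\le N$, define $z_k\in\mathbb R^n$ by $z_k^Ta=\int_{k-1}^k\mathcal H\varphi_a\,dx$. Then $z_k\in E_k$ and $z_k^Tv=2$. Moreover $(z_k^Ta)^2/k\le\int_{k-1}^k(\mathcal H\varphi_a)^2\,dx/x$. Hence (14) gives
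$$M_j:=\sum_{k=j}^N\frac{z_kz_k^T}k\le\frac2{j-1}I,\qquad2\le j\le N.$$
With $\ell_N=\sum_{k\le N}1/k$, summation by parts yields
$$\begin{aligned}4(\ell_N-1)&\le\sum_{k=2}^N\frac{z_k^TA_kz_k}k=\operatorname{Tr}(M_2A_2)+\sum_{j=3}^N\operatorname{Tr}\{M_j(A_j-A_{j-1})\}\\&\le2\operatorname{Tr}(A_2)+\sum_{j=3}^N\frac{2\operatorname{Tr}(A_j-A_{j-1})}{j-1}\\&=\sum_{j=2}^{N-1}\frac{2\operatorname{Tr}(A_j)}{j(j-1)}+\frac{2\operatorname{Tr}(A_N)}{N-1}\le2\rho(\ell_{N-1}+1).\end{aligned}$$
Therefore $\rho\ge2-4/(\ell_N+1)\ge2-4/\ln N$. ∎

### E. Proof of Theorem 2

**Part 1.** The weights $p_{jk}$ fill a total of $\kappa$, starting from the newest index. Thus $\sum_jp_{jk}=\kappa$, and $p_{jk}$ is nonincreasing in $k$. For $j\le k$ we have $B_j^+\ge B_k$ and $B_j^+\ge0$, so
$$\Sigma_k\ge\sum_j(p_{jk}/\kappa)B_j^+\ge B_k.$$
For $k\ge2$, the new term satisfies $p_{kk}B_k^+\le q_kt_kI=\theta(t_{k-1}-t_k)I$. Hence $\Sigma_k\le\Sigma_{k-1}$.

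Let $i$ be the least index with $p_{ik}>0$. Then $p_{jk}=q_j$ for $i<j\le k$. We have $q_jt_j=\theta(t_{j-1}-t_j)$ and $t_{j-1}/t_j=1+q_j/\theta$, so
$$\sum_{j=1}^kp_{jk}t_j=p_{ik}t_i+\theta(t_i-t_k)=\theta t_k\Big\{\prod_{j=1}^k\Big(1+\frac{p_{jk}}\theta\Big)-1\Big\}.\tag{15}$$
The arithmetic–geometric mean inequality bounds the product by $\{1+\kappa/(k\theta)\}^k$. Adding $n\theta t_k$ gives (8).

**Part 2.** Let $\rho>\rho_{\rm seq}(n,m)$ and $v=e_1$. A node of depth $k\le m$ is a sequence $u=(g_1,\dots,g_k)$ of mutually orthogonal signed coordinate vectors with $g_1=e_1$. Its children are its extensions by one vector. Put $a_1=1$ and $a_j=\{r^{j-2}(r-1)\}^{1/2}$ for $j\ge2$, and let
$$z_u=\sum_{j\le k}a_jg_j,\qquad U_u=\operatorname{span}(z_u)\oplus\{g_1,\dots,g_k\}^\perp.$$
These subspaces decrease along the tree. Since $\|z_u\|^2=r^{k-1}$ and $v^Tz_u=1$, we have $\|\Pi_uv\|^2=r^{1-k}$. Let $A_u$ be the matrices of Lemma 3.

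We choose a path one node at a time. At depth $k$ on this path, write $A_k$ for $A_u$ and $b_k$ for $z_u-e_1$, so that $b_1=0$. Given the node of depth $k-1$, at least $n-m+1$ coordinates are unused. Choose $g_k$ along the unused coordinate with the least diagonal entry of $A_{k-1}$, and choose its sign so that $g_k^TA_{k-1}b_{k-1}\le0$. Then
$$b_k^TA_kb_k\le b_k^TA_{k-1}b_k\le b_{k-1}^TA_{k-1}b_{k-1}+a_k^2\,\frac{\rho\,r^{2-k}}{n-m+1}.$$
The last term equals $\rho(r-1)/(n-m+1)$. Therefore $b_m^TA_mb_m\le\rho(m-1)(r-1)/(n-m+1)$.

At the leaf $u$, (12) and the triangle inequality give
$$1\le(z_u^TA_mz_u)^{1/2}\le(e_1^TA_me_1)^{1/2}+(b_m^TA_mb_m)^{1/2}\le\sqrt{\rho\,r^{1-m}}+\sqrt{\frac{\rho(m-1)(r-1)}{n-m+1}}.$$
This is (9). ∎

### F. Proof of Theorem 3

Every sequence of pairs $(n,m)$ with $n\to\infty$ has a subsequence along which $m$ is constant or tends to infinity. Uniformity therefore follows from these two cases.

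**The case $m\to\infty$.** Here $(m-1)^{1-1/m}/m\to1$, so we must show that $\rho_{\rm seq}\sim\Psi$, where $\Psi=n/\{m(r-1)\}$ and $r=n^{1/m}$. Since $m(r-1)\ge\ln n$,
$$\frac r{m(r-1)}\le\frac1m+\frac1{\ln n}\to0.\tag{16}$$

For the upper bound, fix $\epsilon\in(0,1)$. Use (7) with $\kappa=1$ and $\theta^{-1}=m\{(\epsilon n)^{1/m}-1\}$. The quantity $\{1+1/(k\theta)\}^k$ increases in $k$ and equals $\epsilon n$ at $k=m$. By (8), the price is at most $(1+\epsilon)n\theta$. By (16),
$$\frac\Psi{n\theta}=1-\frac{r(1-\epsilon^{1/m})}{r-1}\ge1-\frac{r\ln(1/\epsilon)}{m(r-1)}\to1.$$
As $\epsilon$ is arbitrary, $\rho_{\rm seq}\le(1+o(1))\Psi$.

For the lower bound we may assume $m\le\sqrt n$. Indeed, $\rho_{\rm seq}$ is nondecreasing in $m$, and $\Psi\sim n/\ln n$ uniformly for $m\ge\lfloor\sqrt n\rfloor$. Apply (9) with $r=n^{1/m}$. The first term in braces is $\sqrt{r/n}$, which is $o(\Psi^{-1/2})$ by (16). The second is $(1+o(1))\Psi^{-1/2}$. Hence $\rho_{\rm seq}\ge(1-o(1))\Psi$.

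**The case of fixed $m$.** We must show that $\rho_{\rm seq}\sim\rho_0$, where $\rho_0=\{(m-1)n\}^{1-1/m}/m^2$. With $r=\{(m-1)n\}^{1/m}$, the expression in braces in (9) is at most $m\sqrt{r/\{(m-1)(n-m+1)\}}$. Thus $\rho_{\rm seq}\ge\rho_0(n-m+1)/n$.

For the upper bound, fix $\epsilon\in(0,1)$ and use (7) with
$$\kappa=1+\frac1\epsilon,\qquad\theta=\frac{\rho_0}{(1-\epsilon)n}.$$
Then $\theta$ has order $n^{-1/m}$, and $\theta^{2-m}=o(\rho_0)$. All error terms below depend only on $n$, $m$ and $\epsilon$. For $k<m$, (8) gives
$$\operatorname{Tr}(\Sigma_k)/t_k\le n\theta+O(\theta^{2-m})=\rho_0/(1-\epsilon)+o(\rho_0).$$

We replace the last matrix by a matrix $\Sigma'$ with $0\le\Sigma'\le\Sigma_m$ and $\Sigma'\ge B_m$. This keeps the chain admissible and the scheme sequential. We may assume $t_m>0$. Put $Q=q_2+\dots+q_m$.

*Suppose $Q=0$.* Then $t_1=t_m$, and we take $\Sigma'=B_1^+$.

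*Suppose $Q\ge1$.* Let $p'_j\le p_{jm}$ be the weights in (7) for $k=m$ and $\kappa=1$, and take $\Sigma'=\sum_jp'_jB_j^+$. Here $p'_1=0$, so the product in (15) has at most $m-1$ factors different from 1. Hence $\operatorname{Tr}(\Sigma')/t_m=O(\theta^{2-m})=o(\rho_0)$.

*Suppose $0<Q<1$.* Put $M=\sum_{j\ge2}q_jB_j^+$. Then
$$\Sigma_m\ge\epsilon^{-1}B_1^++M,\qquad M/Q\ge B_m,\qquad\operatorname{Tr}(M)=\theta(t_1-t_m)\le\theta t_1.$$
Couple $\xi\sim N(0,B_1^+)$ and $\xi'\sim N(0,M/Q)$ by Lemma 2 with $B=B_m$. Let $\beta=\sqrt{(1-\epsilon)Q}$ and
$$\Sigma'=\operatorname{Cov}\{(1-\beta)\xi+\beta\xi'\}\ge B_m.$$
By (10) with $\lambda=\epsilon$, we have $\Sigma'\le\epsilon^{-1}B_1^++M\le\Sigma_m$. The triangle inequality in $L^2$ gives $\operatorname{Tr}(\Sigma')\le(1-\beta+\sqrt\theta)^2t_1$. The arithmetic–geometric mean inequality gives
$$\frac{t_1}{t_m}=\prod_{j=2}^m\Big(1+\frac{q_j}\theta\Big)\le\theta^{1-m}\Big\{\theta+\frac{\beta^2}{(1-\epsilon)(m-1)}\Big\}^{m-1}.$$
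The maximum of $(1-\beta)\beta^{m-1}$ on $[0,1]$ is $(m-1)^{m-1}/m^m$. Since $\theta\to0$, it follows that, uniformly in $\beta$,
$$\frac{\operatorname{Tr}(\Sigma')}{t_m}\le\{(1-\epsilon)\theta\}^{1-m}\Big\{\frac{(m-1)^{m-1}}{m^{2m}}+o(1)\Big\}=(1+o(1))\rho_0.$$
The last step uses $(1-\epsilon)\theta=\rho_0/n$ and $\rho_0^m=\{(m-1)n\}^{m-1}/m^{2m}$.

In every case the price is at most $(1+o(1))\rho_0/(1-\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎
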